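# The Proxy Data Needed for Aggregation Optimization: Width-Free Minimax Rates for Jacobian-Bounded Networks under Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartFL (Xie et al., 2022) aggregates client networks by searching their convex hull in weight space with a small clean proxy dataset. This paper determines how large that dataset must be for one aggregation.

We consider $M$ networks of depth $L$ and any width, a bounded Lipschitz loss, and proxy data drawn from the target distribution independently of the submitted models. Mixtures of honest models are assumed to have bounded activations and interlayer Jacobians on the data, and honest layers to differ by a bounded spectral norm. Malicious models are arbitrary. The server must return a convex combination whose expected risk is within $\varepsilon$ of the best honest mixture.

When $M$ is polynomially large in $L/\varepsilon$ and $\sqrt M$ or more clients may be malicious, the optimal proxy size is $\Theta(L^2\log M/\varepsilon^3)$. With at most $f$ malicious clients it is $L^2/\varepsilon^2+\min\{f,L^2/\varepsilon^2\}/\varepsilon$, up to logarithmic factors. The additional samples required by poisoning need no labels. The upper bounds rest on a sparsification theorem that needs neither smooth activations nor products of layer norms. The aggregation rules use exhaustive search.

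## 1. Introduction

In federated learning (FL), a server repeatedly combines locally trained models. FedAVG [2] fixes the combination coefficients in advance, which can fail when clients are heterogeneous or malicious. SmartFL [1] fits the coefficients to a clean proxy dataset. Its authors report that about a hundred samples are enough, and attribute this to tuning one number per client regardless of model size.

Their analysis leaves this explanation incomplete. The generalization bound in [1] assumes a finite set of candidate coefficients, but does not say how large the set must be to represent the convex hull. The convergence proof assumes that proxy risk and true risk are uniformly close on the hull. This can fail even for two clients, because a network is nonlinear in its weights. A single attacker who has never seen the proxy data can make the segment between two models memorize it (Property 5).

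*How many proxy samples are needed to compete with the best weight-space mixture of an unknown set of honest clients?* We answer this question under conditions that involve only honest models and only inputs from the data distribution. The table summarizes the answer when the Jacobians, activations and differences between honest layers are bounded by constants, and $M\ge(L/\varepsilon)^8$.

| Bound $f$ on the number of malicious clients | Optimal proxy size |
|---|---|
| $f=0$ | $\tilde\Theta(L^2/\varepsilon^2)$ |
| any $f<M$ | $\tilde\Theta\big(L^2/\varepsilon^2+\min\{f,L^2/\varepsilon^2\}/\varepsilon\big)$ |
| $\sqrt M\le f<M$ | $\Theta(L^2\log M/\varepsilon^3)$ |

Here $\tilde\Theta$ hides powers of $\log M$. No entry depends on the width or the input dimension, even logarithmically.

The exponent three has a simple explanation. Approximating an honest mixture can require $L^2/\varepsilon^2$ clients. Any of them may hide a backdoor, and ruling these out costs about $1/\varepsilon$ inputs per client.

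The contributions are as follows.

- Under the conditions above, every honest mixture is approximated in its outputs by a uniform average of $O(L^2/\varepsilon^2)$ honest models.
- An aggregation rule, SparseChain, competes with the best honest mixture for any number of malicious clients. It uses labels to compare risks and unlabelled inputs to detect instability.
- Lower bounds for all rules that return a convex combination show that the rates in the table are optimal.

## 2. Related Work

### 2.1. Federated Learning with Proxy Data

Zeno [3], FLTrust [4] and Sageflow [5] score individual updates on server data. SmartFL [1], FedLAW [6], MeritFed [7] and AutoBant [8] optimize the coefficients jointly, as do learned model soups [9]. The convergence bounds in [7, 8] contain the error of the coefficient subproblem or of the proxy objective as an additive term. We study the minimax error of that subproblem for deep, possibly nonsmooth networks.

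### 2.2. Generalization of Aggregated Networks

For mixtures of *predictions*, logarithmic dependence on $M$ is classical [10]. It relies on linearity in the coefficients. Parameter counting [11, 12] handles piecewise polynomial dependence, but gives bounds that are at least linear in $M$ and grow with network size.

Norm-based bounds [13, 14] contain a product of layer norms. Bounds that use Jacobians on the data require a further ingredient: interlayer smoothness [15], pre-activations away from zero [16], smooth activations [17], or stability under finite perturbations of all layers [18]. Our argument uses only Jacobians at mixtures of honest models. Appendix A credits the proof techniques.

## 3. Background

**Weight-space aggregation.** Client $m\in[M]$ submits matrices $W_1^m,\dots,W_L^m$. For $p\in\mathbb R^M$, put $W_l(p)=\sum_m p_mW_l^m$. The aggregated network computes
$$h_0=x,\qquad u_l=W_l(p)h_{l-1},\qquad h_l=\phi_l(u_l),\qquad F(p,x)=h_L .$$
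The $\phi_l$ are fixed, locally Lipschitz maps between Euclidean spaces. They need not act coordinatewise. With constant coordinates and structured matrices, this form includes biases, convolutions, skip connections and attention.

The loss $\ell(\cdot,y)$ is 1-Lipschitz with values in $[0,1]$. The risk is $R(p)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(F(p,x),y)$. For nonempty $S\subseteq[M]$, let $\Delta_S$ be the set of probability vectors supported on $S$. Unless marked otherwise, vector norms are Euclidean and matrix norms are spectral. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Sensitivity).** For a set $S$ of clients and an input $x$, let
$$b_S=\max_{l;\ m,m'\in S}\|W_l^m-W_l^{m'}\|,\qquad B_S(x)=\max\Big\{1,\ \max_{p\in\Delta_S,\ 0\le l<L}\|h_l\|\Big\},$$
$$\kappa_S(x)=\sup\big\|G_jW_j(p)G_{j-1}\cdots W_{l+1}(p)G_l\big\| .$$
The supremum is over $p\in\Delta_S$, $1\le l\le j\le L$, and $G_i$ in the Clarke Jacobian of $\phi_i$ at $u_i$. For $j=l$ the product is $G_l$. The sensitivity is
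$$\Gamma_S(x)=L\,\kappa_S(x)\,B_S(x)\,b_S .$$

For ReLU, $G_i$ is the usual diagonal activation pattern, with any value in $[0,1]$ allowed at a zero pre-activation.

**Assumption 1.** There is a nonempty honest set $H\subseteq[M]$ with $\mathbb E_x\Gamma_H(x)^2\le\Gamma^2$. The server knows the number $\Gamma\ge1$, but does not know $H$.

**Assumption 2.** The proxy data consists of $N$ independent samples from $\mathcal D$, of which the first $n\le N$ are labelled. It is independent of the submitted models.

The excess risk of $p$ is $\mathcal E(p)=R(p)-\min_{\Delta_H}R$.

*Remark.* No honest model has to be accurate on its own. Malicious clients may know $\mathcal D$, the honest models and the server's rule. Any mixture that involves a malicious client may be arbitrarily sensitive.

## 4. SparseChain

### 4.1. Method

**Server-side optimization.** Let $\mathcal Q_k$ be the set of averages of $k$ vertices of $\Delta_{[M]}$, with repetition allowed. Then $|\mathcal Q_k|\le M^k$. Given $\delta\in(0,1)$, set
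$$\lambda=\ln(4M/\delta),\qquad k_0=\lceil\Gamma^2\rceil,\qquad V=k_0\lambda,\qquad \eta=\sqrt{V/n},$$
and suppose $n\ge V$. Further set
$$k_j=4^jk_0,\qquad \tau_j=4^{-j}/\eta,\qquad \omega=\max\{\eta,(V/N)^{1/3}\},\qquad J=\lceil\log_2(1/\omega)\rceil .$$
A *chain* is a sequence $(q_0,\dots,q_J)$ with $q_j\in\mathcal Q_{k_j}$. The server estimates the risk of the coarse mixture $q_0$ by its empirical risk $\hat R(q_0)$ on the labelled samples. It estimates the change along a link $(q,q')$ at level $j$ by
$$\hat A_j(q,q')=\frac1n\sum_{i=1}^n\operatorname{clip}_{[-\tau_j,\tau_j]}\big(\ell(F(q',x_i),y_i)-\ell(F(q,x_i),y_i)\big).$$

**Use of unlabelled samples.** Clipping could hide the damage done by a malicious model. The server therefore charges each link for the distance between the outputs at its ends. Define
$$\rho_x(q,q')=\min\{1,\|F(q,x)-F(q',x)\|\},\qquad \psi_j(x)=\min\{\rho_x,\ \rho_x^2/\tau_j\},$$
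and let $\hat P_j(q,q')=\frac1N\sum_{i=1}^N\psi_j(x_i)$. This penalty uses no labels.

**Implementation and overall process.**

> **Algorithm 1: SparseChain**
>
> 1. Find a chain that minimizes
> $$U=\hat R(q_0)+\sum_{j=1}^J\big[\hat A_j(q_{j-1},q_j)+4\hat P_j(q_{j-1},q_j)\big].$$
> 2. Return its endpoint $\hat p=q_J$.
> 3. Report the certificate $U^*=\min U+(2J+1)\eta+11\cdot4^JV/N$.

Step 1 is a shortest-path problem in a layered graph with $M^{O(\Gamma^2/\omega^2)}$ edges. Its edge weights need only forward passes.

### 4.2. Theoretical Analysis

All proofs are in Appendix B.

**Property 1 (Sparsification).** *Let $p\in\Delta_S$, and let $q$ be the empirical distribution of $k$ independent draws from $p$. For every input $x$,*
$$\mathbb E_q\,\rho_x(p,q)^2\le\frac{4\,\Gamma_S(x)^2}{k}.$$

*Remark.* In a wide network, $W_l(q)-W_l(p)$ need not be small in spectral norm. The proof shows that it is small on the activations that the network actually produces, even though these depend on $q$.

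**Property 2 (Generalization in Aggregation).** *Let Assumptions 1 and 2 hold, with $n\ge V$.*

*(a) For any number of malicious clients, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(\hat p)\le U^*\le\min_{\Delta_H}R+C\left[\sqrt{\frac Vn}\,\ln\frac{en}V+\Big(\frac VN\Big)^{1/3}\right].$$
*In particular, if $N=n$ then $\mathcal E(\hat p)\le C\big(\Gamma^2\ln(4M/\delta)/n\big)^{1/3}$.*

*(b) If the server knows that at most $f$ clients are malicious, another rule satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\hat p)\le C\ln\frac{en}V\left[\sqrt{\frac Vn}+\frac{f\lambda}N\right].$$

For the lower bounds, let $\mathcal C(L,M,f)$ be the class of instances with depth $L$, $M$ clients, at most $f$ malicious clients, and $\kappa_H(x),B_H(x),b_H\le2$ almost surely. A *rule* sees the architecture, the loss, the models and the proxy data. It returns a possibly random point of $\Delta_{[M]}$ and may use unlimited computation.

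**Property 3 (Lower Bounds).** *Let $L\ge2$ and $0<\varepsilon\le1/32$. Suppose a rule has $\mathbb E\,\mathcal E(\hat p)\le\varepsilon$ throughout $\mathcal C(L,M,f)$.*

*(a) If $M\ge(L/\varepsilon)^8$, then $n\ge cL^2\ln M/\varepsilon^2$. This holds for every $N$, even when $f=0$.*

*(b) If $1\le f\le M/2$ and $K_*=\min\{f,L^2/\varepsilon^2\}$, then*
$$N\ge c\,\frac{K_*}{\varepsilon}\ln\Big(1+\frac f{K_*}\Big),$$
*even when all samples are labelled.*

*Both bounds already hold for scalar outputs, clipped ReLU activations and absolute loss.*

**Property 4 (Optimal Proxy Size).** *Let $L\ge2$, $0<\varepsilon\le1/32$ and $M\ge(L/\varepsilon)^8$. Let $n^*$ be the smallest size of a fully labelled proxy set for which some rule has expected excess risk at most $\varepsilon$ throughout $\mathcal C(L,M,f)$. If $\sqrt M\le f<M$, then*
$$n^*=\Theta\!\left(\frac{L^2\ln M}{\varepsilon^3}\right).$$
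*For every $0\le f<M$,*
$$n^*=\tilde\Theta\!\left(\frac{L^2}{\varepsilon^2}+\frac{\min\{f,L^2/\varepsilon^2\}}{\varepsilon}\right).$$

*Remark.* In this regime, Property 2(a) needs labels on only $O(L^2\ln M\ln^2(1/\varepsilon)/\varepsilon^2)$ of its $O(L^2\ln M/\varepsilon^3)$ samples. Up to the factor $\ln^2(1/\varepsilon)$, that many labels are necessary with no attackers at all. In [1], unlabelled data is used only against heterogeneity. Here it also covers the cost of poisoning.

**Property 5 (Unrestricted Minimization).** *For every $n$ there is an instance with two-layer ReLU networks, one honest client, one malicious client and $\Gamma_H\equiv0$, in which every minimizer of $\hat R$ over $\Delta_{[2]}$ has excess risk $1/2$.*

*Remark.* This concerns exact minimization over the continuous hull. It does not contradict the finite-set bound or the experiments in [1].

**Property 6 (Convergence).** *Consider $T$ rounds in which clients see all broadcast models but not the proxy data. Suppose Assumption 1 holds in every round with the same $\Gamma$, for honest sets $H_t$ that may change. For $\varepsilon\in(0,1)$, a server with $O(\Gamma^2\varepsilon^{-4}\ln(4MT/(\varepsilon\delta)))$ independent labelled samples from $\mathcal D$ can ensure the following with probability at least $1-\delta$. After every round, the global model has risk at most $2\varepsilon$ above that of the best honest mixture of that round.*

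*Remark.* Suppose each honest hull contains a model whose gap to the optimal risk is at most $1-\mu$ times that of the current global model. By induction, the final gap is then at most $(1-\mu)^T+2\varepsilon/\mu$. We do not claim that this multi-round sample size is optimal.

## 5. Conclusion and Discussions

Under bounded sensitivity of honest mixtures, aggregation optimization can use a proxy set whose size is independent of width and logarithmic in the number of clients. With many clients, the optimal dependence on depth is quadratic. Poisoning raises the accuracy exponent from two to three, and unlabelled inputs can supply the difference.

These are worst-case statistical results, with no experiments. Algorithm 1 is polynomial in $M$ only for fixed $\Gamma$ and accuracy. The proxy data must come from the target distribution. The cubic lower bound applies to servers that return a convex combination of the submitted models. Logarithmic gaps remain in the number of labels and for small $f$.

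# Supplementary Material

## A. Additional Related Work

Sampling from a convex combination is Maurey's method [19]. The second-moment calculation in B.1 is a vector-valued form of the one for uniformly stable algorithms [20, 21]. The new step is to apply it to hidden activations, viewed as a stable function of the sampled clients.

Chaining with truncation is classical [22], and data-dependent chaining bounds appear in [23]. Using unlabelled data to test the regularity of a hypothesis follows [24].

The random polytope in B.3 is of the type studied in [25]. The rare inputs in B.3 resemble edge-case backdoors [26]. The acceptance rule in B.6 follows the Ladder [27].

## B. Proof and Additional Analysis

### B.1. Proof of Property 1

Fix $x$ and $S$. Write $\kappa,B,b$ for the quantities in Definition 1, and put $g=\Gamma_S(x)=L\kappa Bb$. Write $h_l(p)$ for the activation at the mixture $p$.

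**Lemma 1.** *Let $p,p'\in\Delta_S$ and $p_t=p+t(p'-p)$. For $0\le j\le L$,*
$$\|h_j(p')-h_j(p)\|\le\kappa\sum_{l=1}^j\int_0^1\|W_l(p'-p)\,h_{l-1}(p_t)\|\,dt .$$

*Proof.* All $u_l(p_t)$ and $h_l(p_t)$ are Lipschitz in $t$, so they are all differentiable at almost every $t$.

We use two facts from [28, §2.6]. The Clarke Jacobian $\partial\phi$ of a locally Lipschitz map is upper semicontinuous with compact convex values. Also, $\phi(v)-\phi(u)\in\operatorname{conv}\big(\partial\phi([u,v])\big)(v-u)$.

Taking limits of difference quotients gives $\dot h_l=G_l\dot u_l$ for some $G_l\in\partial\phi_l(u_l)$. Moreover,
$$\dot u_l=W_l(p'-p)h_{l-1}+W_l(p_t)\dot h_{l-1},\qquad \dot h_0=0 .$$
Unrolling the recursion yields
$$\dot h_j=\sum_{l=1}^jG_jW_j(p_t)\cdots W_{l+1}(p_t)G_l\;W_l(p'-p)h_{l-1}.$$
Take norms and integrate. ∎

Let $X_1,\dots,X_k$ be the sampled clients, and put $Z_i=W_l^{X_i}-W_l(p)$ for a fixed layer $l$. Then
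$$\mathbb EZ_i=0,\qquad \|Z_i\|\le b,\qquad W_l(q-p)=\frac1k\sum_iZ_i .$$
Fix $t\in[0,1]$ and let $h=h_{l-1}(p+t(q-p))$. Replacing one $X_i$ moves this mixture within $\Delta_S$ by a vector $\frac tk(e_{m'}-e_m)$. By Lemma 1, $h$ changes by at most $g/k$.

Let $\mathbb E_i$ denote integration over $X_i$ alone. We have shown that $\|h-\mathbb E_ih\|\le g/k$ for every $i$. Define $\xi_i=Z_i\,\mathbb E_ih$. Then
$$\mathbb E_i\xi_i=0,\qquad \|\xi_i\|\le bB,\qquad \|Z_ih-\xi_i\|\le bg/k .$$
For $j\ne i$ we also have
$$\|\xi_i-\mathbb E_j\xi_i\|=\|Z_i\,\mathbb E_i(h-\mathbb E_jh)\|\le bg/k .$$

Consider the three inner products
$$\langle\mathbb E_j\xi_i,\xi_j\rangle,\qquad \langle\xi_i,\mathbb E_i\xi_j\rangle,\qquad \langle\mathbb E_j\xi_i,\mathbb E_i\xi_j\rangle .$$
Each has mean zero: integrate the first over $X_j$ and the other two over $X_i$. Hence
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\mathbb E_j\xi_i,\ \xi_j-\mathbb E_i\xi_j\rangle\le(bg/k)^2 .$$
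It follows that $\mathbb E\|\frac1k\sum_i\xi_i\|^2\le b^2B^2/k+(bg/k)^2$, and therefore
$$\big(\mathbb E\|W_l(q-p)h\|^2\big)^{1/2}\le\frac{bB}{\sqrt k}+\frac{2bg}k .$$

This holds for every $l$ and $t$. Put $s=g/\sqrt k$. Lemma 1, Minkowski's inequality and $B\ge1$ give
$$\big(\mathbb E\|F(q,x)-F(p,x)\|^2\big)^{1/2}\le s+2s^2 .$$
Finally, $(\mathbb E\rho_x^2)^{1/2}\le\min\{1,s+2s^2\}\le2s$. ∎

### B.2. Proof of Property 2

Condition on the submitted models. For a link at level $j$, write $P_j=\mathbb E_x\psi_j(x)$.

**Lemma 2.** *Under Assumption 2 alone, the following holds with probability at least $1-\delta/2$. Every $q\in\mathcal Q_{k_0}$ satisfies $|\hat R(q)-R(q)|\le\eta$. For every $j\ge1$ and every $(q,q')\in\mathcal Q_{k_{j-1}}\times\mathcal Q_{k_j}$,*
$$|\hat A_j-(R(q')-R(q))|\le2P_j+2\eta,\tag{1}$$
$$P_j\le2\hat P_j+4\cdot4^jV/N,\qquad \hat P_j\le2P_j+2\cdot4^jV/N .\tag{2}$$

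*Proof.* Fix a link. Let $Y$ be the loss difference on one sample and $\bar Y$ its clipped value. Since $|Y|\le\rho_x$,
$$\bar Y^2/\tau_j\le\psi_j(x),\qquad |Y-\bar Y|\le\rho_x\mathbf 1\{\rho_x>\tau_j\}\le\psi_j(x).$$
Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to $z=\pm\bar Y/\tau_j$. Markov's inequality shows that, except with probability $2e^{-t}$,
$$|\hat A_j-\mathbb E\bar Y|\le\mathbb E\bar Y^2/\tau_j+\tau_jt/n .$$

Next, $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. So for any $[0,1]$-valued variable with mean $P$ and $N$-sample mean $\hat P$, except with probability $2e^{-t}$,
$$P\le2\hat P+2t/N,\qquad \hat P\le2P+t/N .\tag{3}$$

Taking $t=2k_j\lambda=2\cdot4^jV$ gives (1) and (2), because $\tau_jt/n=2\eta$. There are at most $M^{2k_j}$ links at level $j$. Their total failure probability is at most $\sum_{j\ge1}4(\delta/4)^{2k_j}\le\delta/4$.

At level zero, Hoeffding's inequality gives failure probability at most $2M^{k_0}e^{-2V}\le\delta/8$. ∎

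**A random chain.** For $p\in\Delta_S$, let each $q_j$ be the empirical distribution of $k_j$ independent draws from $p$. Since $\rho_x$ satisfies the triangle inequality, Property 1 gives
$$\mathbb E_q\rho_x(q_{j-1},q_j)^2\le\frac{36\,\Gamma_S(x)^2}{k_j}.$$
Define
$$\nu_S(x)=\min\{1,\ \eta\,\Gamma_S(x)^2/k_0\},\qquad \bar\nu_S=\mathbb E_x\nu_S(x).$$
Using $\psi_j\le\min\{1,\rho_x^2/\tau_j\}$ and $k_j\tau_j=k_0/\eta$, we obtain
$$\mathbb E_qP_j(q_{j-1},q_j)\le36\,\bar\nu_S .\tag{4}$$
Assumption 1 gives $\bar\nu_H\le\eta$.

**Part (a).** Work on the event of Lemma 2, and put $\beta=(2J+1)\eta+11\cdot4^JV/N$. Sum (1) and (2) along any chain, using $8\sum_{j=1}^J4^j\le11\cdot4^J$. This gives
$$R(q_J)\le U+\beta,\qquad U\le R(q_J)+10\sum_{j=1}^JP_j+\beta .\tag{5}$$
The first inequality proves $R(\hat p)\le U^*$.

Let $p^*$ minimize $R$ on $\Delta_H$, and draw the random chain from $p^*$. By Property 1,
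$$\mathbb E_qR(q_J)\le R(p^*)+2\Gamma/\sqrt{k_J}\le R(p^*)+2^{1-J}.$$
Average the second inequality of (5) over this chain and apply (4). The result is
$$U^*\le R(p^*)+2^{1-J}+(364J+2)\eta+22\cdot4^JV/N .$$
The choice of $J$ gives $2^{-J}\le\omega$, $4^JV/N\le4\omega$ and $J\le1+\log_2(1/\eta)$. This proves the bound. For $N=n$, use $\eta\ln(e/\eta)\le C\eta^{2/3}$.

**Part (b).** Now take $J=\lceil\log_2(1/\eta)\rceil$. The rule has two steps.

1. Among nonempty sets $S$ with $|S|\ge M-f$, choose $\hat S$ to minimize $\frac1N\sum_i\nu_S(x_i)$.
2. Over $p\in\Delta_{\hat S}$, minimize
$$\tilde R(p)=\mathbb E_q\Big[\hat R(q_0)+\sum_{j=1}^J\hat A_j(q_{j-1},q_j)\Big],$$
where the chain is drawn from $p$. A minimizer exists because $\tilde R$ is a polynomial in $p$.

There are at most $(2M)^f$ candidate sets, and $H$ is one of them. Apply (3) to each with $t=(f+1)\lambda$. With probability at least $1-\delta/2$,
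$$\bar\nu_{\hat S}\le4\bar\nu_H+4(f+1)\lambda/N\le8\eta+4f\lambda/N ,$$
where we used $\lambda/N\le\eta^2\le\eta$.

For $p\in\Delta_S$, Property 1 gives
$$\mathbb E_q\rho_x(p,q_J)\le\min\{1,\ 2\eta\,\Gamma_S(x)/\sqrt{k_0}\}\le\eta+\nu_S(x).$$
Combine this with Lemma 2 and (4). Simultaneously for all $S$ and all $p\in\Delta_S$,
$$|\tilde R(p)-R(p)|\le(2J+2)\eta+(72J+1)\bar\nu_S .\tag{6}$$

The set $\hat S$ need not contain $H$, so we modify the two steps into one joint minimization. Write $\hat\nu_S=\frac1N\sum_i\nu_S(x_i)$. The final rule chooses a candidate set $S'$ and a point $\hat p\in\Delta_{S'}$ that minimize
$$\tilde R(p)+2(72J+1)\hat\nu_S$$
over all candidate sets $S$ and all $p\in\Delta_S$. On the same two events, (6) and (3) give
$$R(\hat p)\le\tilde R(\hat p)+2(72J+1)\hat\nu_{S'}+(2J+2)\eta+2(72J+1)t/N .$$
By minimality, the first two terms on the right are at most $\tilde R(p^*)+2(72J+1)\hat\nu_H$. By (6), $\tilde R(p^*)\le R(p^*)+(74J+3)\eta$. By (3), $\hat\nu_H\le2\eta+t/N$. Hence, with probability at least $1-\delta$,
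$$\mathcal E(\hat p)\le C(J+1)\big(\eta+f\lambda/N\big).\qquad∎$$

### B.3. Proof of Property 3

Put $\theta=16\varepsilon\le1/2$. Both constructions use one-hot inputs and the coordinatewise activation $\phi(u)=\min\{1,\max\{0,u\}\}$. The loss is $\min\{1,|F-y|\}$, which equals $|F-y|$ here.

Every hidden layer contains a copy of the input, called the *carrier*. It is computed from the preceding copy by the matrix $3\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$. Its pre-activations are $2$ and $-1$, so the carrier entries of every $G_l$ vanish. Weights leaving the carrier can give any other unit a bias that depends on the input and the client.

**Part (a).** Let $I=\lfloor L^2\ln M/16\rfloor$ and $\gamma=1/L$.

*Step 1: there are $\chi_1,\dots,\chi_M\in\{\pm1\}^I$ whose convex hull contains $[-\gamma/2,\gamma/2]^I$.*

Fix $a$ with $\|a\|_1=1$, and let $E=\{\chi:\langle a,\chi\rangle\ge\gamma\}$. Let $\mathbb P$ be uniform on $\{\pm1\}^I$. Let $\mathbb Q$ have independent coordinates with means $2\gamma\operatorname{sign}(a_x)$.

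Under $\mathbb Q$, the variable $\langle a,\chi\rangle$ has mean $2\gamma$ and is at most 1. Hence $\mathbb Q(E)\ge\gamma$. By Cauchy–Schwarz,
$$\gamma^2\le\mathbb P(E)(1+4\gamma^2)^I\le\mathbb P(E)\,M^{1/4}.$$

The unit $\ell_1$ sphere has a $\gamma/2$-net in $\ell_1$ of size at most $(5L)^I$. Draw the $\chi_m$ independently from $\mathbb P$. The probability that some net point has no $\chi_m$ in its set $E$ is at most
$$\exp\big(I\ln(5L)-M^{3/4}/L^2\big).$$
This is below 1, because $M\ge(32L)^8$ gives $L^2I\ln(5L)\le M^{1/2}(\ln M)^2/128<M^{3/4}$.

So some choice satisfies $\max_m\langle a,\chi_m\rangle\ge\frac\gamma2\|a\|_1$ for all $a$. The separation theorem gives the claim.

*Step 2: the networks.*

The inputs are $x\in[I]$, and all clients are honest. Each of the layers $1,\dots,L-1$ has one accumulator per input, which adds a bias to its preceding value. In client $m$, on input $x$, accumulator $x$ starts from $1/2$ and receives bias $\chi_m(x)$ in every layer. The other accumulators start from 0 and receive bias $-1$. The last layer sums the accumulators. Thus
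$$F(p,x)=\phi\Big(\tfrac12+(L-1)\sum_mp_m\chi_m(x)\Big).$$

Each $G_l$ has at most one nonzero entry, and these units are joined by weights 1, so $\kappa_H\le1$. Also $B_H\le\sqrt2$. Two clients differ by a diagonal block with entries of size at most 2, so $b_H\le2$.

By Step 1, for every $\sigma\in\{\pm1\}^I$ some $p$ satisfies $\sigma_x(F(p,x)-\frac12)\ge\frac14$ for all $x$.

*Step 3: Assouad's argument.*

Draw $\sigma$ uniformly. Let $x$ be uniform, and let $y\in\{0,1\}$ have conditional mean $(1+\theta\sigma_x)/2$. Then
$$R(p)=\frac12-\frac\theta I\sum_x\sigma_x\Big(F(p,x)-\frac12\Big),\qquad \min R\le\frac12-\frac\theta4 .$$

Unlabelled samples carry no information about $\sigma$. The laws of the proxy data under two values of $\sigma$ that differ in one coordinate have Kullback–Leibler divergence
$$\frac nI\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3n\theta^2}I .$$

Suppose $n\le I/(24\theta^2)$. Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\mathbb E\,\sigma_x(F(\hat p,x)-\frac12)\le\frac18$ for each $x$. The expected excess risk is then at least $\theta/8=2\varepsilon$, a contradiction. This proves (a).

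**Part (b).** Set
$$K=\min\big\{f,\ \lfloor(L-1)^2/\theta^2\rfloor\big\},\qquad r=\lfloor\log_2(1+f/K)\rfloor\ge1 .$$

*Step 1: the networks.*

There is a client $(j,v)$ for each group $j\in[K]$ and each $v\in\{0,1\}^r$. These number $K2^r\le K+f\le M$. The remaining clients belong to no group.

The inputs are one common input $\star$ and the rare inputs $(j,i,a)\in[K]\times[r]\times\{0,1\}$. Define the linear forms
$$m_j(p)=\sum_vp_{j,v},\qquad w_{j,i,a}(p)=\sum_{v:\,v_i\ne a}p_{j,v}.$$
Besides the carrier, the network has three kinds of units.

- Each of the layers $1,\dots,L-1$ has $K$ *deficit units*. Unit $j$ has pre-activation $1/K-m_j(p)$ on $\star$, and $-1$ on other inputs.
- Layer $L-1$ has one *trigger* for each rare input $x$. Its pre-activation is $w_x(p)-1/(8K)$ on $x$, and $-1$ on other inputs.
- Each of the layers $2,\dots,L$ has one *accumulator*. It adds the preceding accumulator, if there is one, and $\theta/(L-1)$ times the sum of the preceding deficit units. The last accumulator also adds $8K$ times the sum of the triggers, and it is the output.

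Deficit units and triggers read only the carrier. Their pre-activations are affine in $p$, so evaluating them at the vertices defines the client weights. The outputs are
$$F(p,\star)=\theta\sum_j\big(1/K-m_j(p)\big)_+,\qquad F(p,x)=\phi\big(8Kw_x(p)-1\big)\quad\text{for rare }x .$$

*Step 2: the instances.*

Choose $s_1,\dots,s_K\in\{0,1\}^r$. The honest clients are the $(j,s_j)$ and all clients outside the groups. There are $K(2^r-1)\le f$ malicious clients.

The input is $\star$ with probability $1-\theta$. Each input $(j,i,s_{j,i})$ has probability $\theta/(Kr)$. The label is always 0. The uniform mixture of the $(j,s_j)$ has risk zero. The submitted models do not depend on $s$.

We check that these instances lie in $\mathcal C(L,M,f)$.

- In any layer, the difference between two clients has orthogonal columns, each of norm at most $\sqrt2$. So $b_H\le\sqrt2$.
- For an honest mixture and an input in the support, every trigger has negative pre-activation. So $B_H^2\le1+1/K+1\le3$.
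- For the same reason, every $G_l$ vanishes on the triggers as well as on the carrier. A perturbation therefore reaches later layers only through the accumulators. The accumulator's weights on the remaining units have norm at most $(1+K\theta^2/(L-1)^2)^{1/2}\le\sqrt2$, and each later step has gain at most 1. So $\kappa_H\le\sqrt2$.

*Step 3: unseen inputs.*

Since $1-\theta\ge1/2$,
$$R(p)\ge\frac{\theta}{Kr}\sum_{j,i}\Big[\tfrac12\big(1-Km_j(p)\big)_++\phi\big(8Kw_{j,i,s_{j,i}}(p)-1\big)\Big].\tag{7}$$

Draw $s$ uniformly, and suppose $N\le Kr/(2\theta)$. Fix $(j,i)$. With probability at least $1/2$, no proxy input has this index. Given any such proxy set and the rule's randomness, the bit $s_{j,i}$ is still uniform. There are two cases.

- If $m_j(\hat p)<1/(2K)$, the first term in the bracket of (7) is at least $1/4$.
- Otherwise $w_{j,i,0}+w_{j,i,1}=m_j\ge1/(2K)$, so one of the two is at least $1/(4K)$. The second term then equals 1 with conditional probability at least $1/2$.

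Each bracket therefore has expectation at least $1/8$. This gives $\mathbb E\,\mathcal E(\hat p)\ge\theta/8=2\varepsilon$, a contradiction.

Hence $N>Kr/(32\varepsilon)$. Since $cK_*\le K\le K_*$ and $r\ge\frac12\log_2(1+f/K)$, part (b) follows. ∎

### B.4. Proof of Property 4

On $\mathcal C(L,M,f)$, Assumption 1 holds with $\Gamma=8L$. Take $\delta=\varepsilon/2$. Then $V=\Theta(L^2\ln M)$, and the failure event adds at most $\varepsilon/2$ to the expected excess risk.

Property 2(a) gives $n^*=O(L^2\ln M/\varepsilon^3)$. Property 2(b) gives $n^*=O\big((L^2/\varepsilon^2+f/\varepsilon)\ln^3M\big)$. Together these are the stated upper bounds.

If $f\ge\sqrt M$, apply Property 3(b) with $\lceil\sqrt M\rceil$ attackers. Here $K_*=L^2/\varepsilon^2\le M^{1/4}$, so $n^*\ge cL^2\ln M/\varepsilon^3$. For smaller $f$, combine Property 3(a) with Property 3(b), the latter when $f\ge1$. ∎

### B.5. Proof of Property 5

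Let $x$ be uniform on $4n$ one-hot inputs, with label 0 and the loss of B.3. Let $t$ be the coefficient of the malicious client. Assign disjoint subintervals of $[1/2,1]$ to the $n$-element sets $A$ of inputs.

Define a continuous piecewise linear function $g_x(t)$ as follows. It rises from $1/4$ at $t=0$ to 1 at $t=1/2$. Afterwards it equals 1, except on the interval of each $A\ni x$, where it dips to 0 at the midpoint only.

Each $g_x$ is a constant plus a linear combination of functions $(t-t_a)_+$. For each pair $(x,a)$, use a ReLU unit whose pre-activation is $t-t_a$ on input $x$ and 0 on other inputs. Add one constant unit. These pre-activations are affine in $t$, so a shared linear output layer gives $F(t,x)=g_x(t)$.

The honest model has risk $1/4$, and $b_H=0$. For every labelled sample of size $n$, the minimum of $\hat R$ is zero. It is attained only at midpoints whose set $A$ contains all sampled inputs. Each such point has risk $3/4$. ∎

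### B.6. Proof of Property 6

Split the proxy data into $D=\lfloor1/\varepsilon\rfloor+1$ batches. Make each large enough that the error term in Property 2(a) is at most $\varepsilon$ at confidence parameter $\delta/(DT)$. This gives the stated total size.

The server stores a bound $z$, initially 1. In each round it runs Algorithm 1 on the current batch. If $0\le U^*\le z-\varepsilon$, it adopts the new model, sets $z=U^*$ and opens the next batch. Otherwise it broadcasts the old model. There are at most $\lfloor1/\varepsilon\rfloor$ adoptions, so the batches suffice.

Fix the clients' randomness and condition on all batches before a given one. Consider the continuation in which every proposal is rejected after this batch is opened. Its submissions are independent of the batch. They agree with the actual submissions up to and including the next round of adoption. A union bound over rounds and batches shows that, with probability at least $1-\delta$, the event of Lemma 2 holds in every actual round.

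On this event, $U^*$ bounds the risk of the proposed model in every round. In particular $U^*\ge0$, and $z$ always bounds the risk of the global model. After round $t$, whether or not the proposal was adopted,
$$z\le U^*+\varepsilon\le\min_{\Delta_{H_t}}R+2\varepsilon .\qquad∎$$
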